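\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\corr}{corr}
\DeclareMathOperator{\sech}{sech}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\title{Conditioning Bernstein--Schur Kernels:\\ An Inverse-Square Law for Posterior Correlation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A \emph{Bernstein--Schur kernel} multiplies a finite-feature modulation by a completely monotone radial factor, and the radial factor caps the prior correlation of two points. We ask how much of that cap survives conditioning: how large can the Gaussian-process posterior correlation be at a given distance, over all designs, noise levels and dimensions? We prove an inverse-square law. For \emph{every} radial factor, however fast it decays, the worst case is of order at least $\|x-w\|^{-2}$, and independent uniform observations on a sphere witness this. At a matched length scale the unique minimizer is the inverse multiquadric (IMQ) $\varepsilon/(\varepsilon+\|x-w\|^2)$, whose cap survives intact. We find the worst case exactly when the Bernstein--Widder mixing density is log-convex or log-concave, which covers all rational-quadratic kernels. For the Mat\'ern kernel of smoothness $\alpha$, whose prior decays exponentially, the worst case is inverse-square with asymptotic constant between $\alpha(\alpha+1)$ and $(\alpha+1)^2$. For the Gaussian it is $1$ at every distance. In dimension at least two, the IMQ is also the only radial factor for which the class is closed under conditioning. Closure gives the Yat kernel unbiased random features for its Nystr\"om residual whose normalized variance is bounded by an absolute constant for every set of landmarks.
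\end{abstract}

\section{Introduction}
\label{sec:intro}

Gaussian-process regression, pivoted Cholesky factorization and the Nystr\"om method \citep{williams2000} share one operation: they take a Schur complement of a kernel $k$ at a finite set $S$. The resulting kernel $k_S$ is the posterior covariance in the first setting and the approximation error in the other two. A kernel is often chosen because it makes distant points nearly independent. Whether it still does so after the data arrive is a question about $k_S$.

The available answers depend on the design. The \emph{screening effect} concerns prediction from observations that accumulate near the target \citep{stein2011}. \emph{Sparse Cholesky} theory proves exponential decay for Green's functions of elliptic operators, with constants that depend on the dimension and on how evenly the points are spread \citep{schaefer2021}. For the Gaussian kernel, \citet{cai2024} estimate the posterior covariance through the bandwidth and the distances to the data, and \citet{karvonen2026} show that analytic kernels are prone to overconfidence. None of these works determines how large a posterior correlation can be when nothing is assumed about the design.

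The question is natural for the class introduced by \citet{bouhsine2026a},
\begin{equation}\label{eq:class}
k(x,w)=u(x)^\top u(w)\;f(\|x-w\|^2),\qquad u:\R^d\to\R^{d_p},\quad f\text{ completely monotone}.
\end{equation}
Its main member is the Yat kernel $(x^\top w+b)^2/(\|x-w\|^2+\varepsilon)$ with $b\ge0$ and $\varepsilon>0$ \citep[see also][]{bouhsine2026b}. Normalize $f(0)=1$. Whatever the modulation $u$ is, the prior correlation at squared distance $r$ is at most $f(r)$ in absolute value. \citet{bouhsine2026a} uses the product form to localize errors by proximity and to build unbiased random features, which are then compared with biased Nystr\"om approximations. We ask whether the proximity cap, and the product form behind it, pass to the Nystr\"om residual.

The random-feature guarantees of that paper treat all radial factors alike. Conditioning singles out the radial factor of the Yat kernel, $f_\varepsilon(r)=\varepsilon/(\varepsilon+r)$, which we call the IMQ as that paper does. Write $\rho_f(r)$ for the worst posterior correlation of the kernel $f(\|x-w\|^2)$ at squared distance $r$. Our main result is that
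\begin{equation}\label{eq:main}
f(s)=f_\varepsilon(s)\ \text{ for some } s>0\quad\Longrightarrow\quad
\rho_f(r)\ \ge\ \frac{\varepsilon}{\varepsilon+r}\quad\text{for all }r>2s,
\end{equation}
with equality exactly when $f=f_\varepsilon$. Thus a prior that decays faster than the IMQ has a strictly larger worst-case posterior correlation. The reason is that $f$ is a mixture of Gaussians over a random scale $T$. In high dimension, conditioning replaces $T$ by its residual life beyond an independent random time, and the IMQ is the mixture whose scale is memoryless.

Two of our tools are known. Kernels whose reciprocal has one positive square are the complete Nevanlinna--Pick kernels \citep{mccullough1992,quiggin1993,agler2000}, and a factor of this kind passes to subspaces of functions vanishing on a set \citep{mccullough2000,shimorin2005,clouatre2020}. This supplies our upper bounds. Our lower bounds start from the fact that kernel regression on a high-dimensional sphere learns one polynomial degree at a time \citep{ghorbani2021}. We prove the forms of both that we need. To our knowledge, the law~\eqref{eq:main}, the matching bounds, and the two characterizations of the IMQ are new.

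\paragraph{Contributions.}
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item \textbf{An inverse-square law for every radial factor} (Theorem~\ref{thm:law}), with the IMQ as the unique extremal. An inverse-square lower bound also holds for the unnormalized covariance and under polynomial modulations.
\item \textbf{Matching upper bounds.} We find the worst case exactly for log-convex and log-concave mixing densities (Theorem~\ref{thm:exact}), and up to an asymptotic factor $1+1/\alpha$ for Mat\'ern kernels (Corollary~\ref{cor:matern}). The upper bounds hold for every modulation, design and dimension.
\item \textbf{Closure characterizes the IMQ.} The posterior of a kernel with IMQ factor is again of the form~\eqref{eq:class} (Proposition~\ref{prop:closure}). For any other radial factor and $d\ge2$, one observation already leaves the class (Theorem~\ref{thm:rigid}).
\item \textbf{Random features for the residual} with normalized variance at most $9/(2D)$ from $D$ draws (Corollary~\ref{cor:features}). For pathwise conditioning of Fourier features, the same quantity can be exponential in the number of landmarks (Proposition~\ref{prop:pathwise}).
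\end{enumerate}

Section~\ref{sec:prelim} gives the definitions, Section~\ref{sec:construct} builds the posterior modulation, Section~\ref{sec:guarantees} states the correlation bounds, and Section~\ref{sec:instances} evaluates them on standard kernels. The longer proofs are in the appendices.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Notation}
Throughout, $r$ is a \emph{squared} distance and PSD means positive semidefinite. A \emph{radial factor} is a function $f(r)=\E e^{-Tr}$ with $0<T<\infty$ almost surely. By the Bernstein--Widder theorem these are the completely monotone functions with $f(0)=1$ and $f(\infty)=0$. They give all the continuous isotropic correlation functions that vanish at infinity and are valid in every dimension \citep{schoenberg1938}. If $T$ has a density, we call it the \emph{mixing density} $\mu$. We put $f_\varepsilon(r)=\varepsilon/(\varepsilon+r)$ and $f_\infty\equiv1$.

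A \emph{design} $S$ is a list of $n\ge0$ points $Z=(z_1,\dots,z_n)$ with noise variances $\sigma_i^2\ge0$. Its posterior kernel and correlation are
\[
k_S(x,w)=k(x,w)-k(x,Z)\bigl(k(Z,Z)+\diag(\sigma_i^2)\bigr)^{\dagger}k(Z,w),\qquad
\corr_S(x,w)=\frac{k_S(x,w)}{\sqrt{k_S(x,x)k_S(w,w)}}.
\]
The correlation is defined when both variances are positive. Without noise, $k_S$ is the Nystr\"om residual.

\begin{definition}[Posterior envelope]\label{def:envelope}
For $r>0$, let $\rho_f(r)$ be the supremum of $|\corr_S(x,w)|$ for the kernel $f(\|x-w\|^2)$, over all dimensions $d$, all designs in $\R^d$, and all pairs with $\|x-w\|^2=r$. Let $\bar\rho_f(r)$ be the same supremum taken also over all modulations $u$ in~\eqref{eq:class}.
\end{definition}
\noindent The empty design gives $f\le\rho_f\le\bar\rho_f\le1$. We prove lower bounds for $\rho_f$ and upper bounds for $\bar\rho_f$.

\subsection{Conditioning and Pick denominators}
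Observations can be processed one at a time. Observing $z$ with noise $\sigma^2$ replaces $k$ by
\begin{equation}\label{eq:update}
k^+(x,w)=k(x,w)-\frac{k(x,z)k(z,w)}{\kappa},\qquad \kappa=k(z,z)+\sigma^2,
\end{equation}
which is again PSD. If $\kappa=0$, the observation changes nothing and we skip it.

Call a symmetric function $g(x,w)>0$ a \emph{Pick denominator} if each of its Gram matrices has at most one positive eigenvalue. Inertia is additive under Schur complements, and the pivot $g(z,z)$ is positive. Hence for every $z$ the kernel
\begin{equation}\label{eq:gamma}
\gamma_z(x,w)=\frac{g(x,z)g(z,w)}{g(z,z)}-g(x,w)
\end{equation}
is PSD.

\section{Constructing the Posterior Feature}
\label{sec:construct}

The construction has three steps: carry a Pick denominator through one observation, make the update explicit for the IMQ, and sample the resulting product.

\subsection{Step 1: One observation}
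The noiseless case of the next lemma is contained in the operator theory cited in Section~\ref{sec:intro}. The computation is a step of the generalized Schur algorithm \citep{kailath1995}.

\begin{lemma}[Pick denominators survive conditioning]\label{lem:pick}
Let $g$ be a Pick denominator and suppose that $k$ and $kg$ are PSD. Then $k_Sg$ is PSD for every design $S$. In particular,
\begin{equation}\label{eq:cap}
|\corr_S(x,w)|\le\frac{\sqrt{g(x,x)g(w,w)}}{g(x,w)}.
\end{equation}
\end{lemma}
\begin{proof}
By induction it suffices to treat one observation. Put $p=kg$. Multiply~\eqref{eq:update} by $g$ and use~\eqref{eq:gamma}:
\begin{equation}\label{eq:step}
k^+(x,w)g(x,w)=\Bigl[p(x,w)-\frac{p(x,z)p(z,w)}{p(z,z)+\sigma^2g(z,z)}\Bigr]+\frac{k(x,z)k(z,w)}{\kappa}\,\gamma_z(x,w).
\end{equation}
The bracket is a posterior of the PSD kernel $p$, and the last term is a product of PSD kernels. So $k^+g$ is PSD. The bound~\eqref{eq:cap} says that the $2\times2$ principal minors of $k_Sg$ are nonnegative.
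\end{proof}

\subsection{Step 2: The posterior modulation}
Take $g(x,w)=\varepsilon+\|x-w\|^2$. Expanding~\eqref{eq:gamma} gives
\begin{equation}\label{eq:v}
\gamma_z(x,w)=v_z(x)^\top v_z(w),\qquad
v_z(x)=\Bigl(\sqrt2\,(x-z),\ \frac{\|x-z\|^2}{\sqrt\varepsilon}\Bigr)\in\R^{d+1}.
\end{equation}
Thus $g$ is a rank-one kernel minus a PSD kernel, and so it is a Pick denominator.

\begin{proposition}[Closure]\label{prop:closure}
Let $k(x,w)=u(x)^\top u(w)/(\varepsilon+\|x-w\|^2)$. For every design of $n$ points,
\[
k_S(x,w)=\frac{u_S(x)^\top u_S(w)}{\varepsilon+\|x-w\|^2},\qquad \dim u_S\le d_p+n(d+1).
\]
The map $u_S$ is obtained by applying, once per observation, the update
\begin{equation}\label{eq:recursion}
u^+(x)=\Bigl(\Bigl(I-\frac{u(z)u(z)^\top}{\varepsilon\kappa}\Bigr)^{1/2}u(x),\ \ \frac{k(x,z)}{\sqrt\kappa}\,v_z(x)\Bigr).
\end{equation}
\end{proposition}
\begin{proof}
The square root exists because $\varepsilon\kappa=\|u(z)\|^2+\varepsilon\sigma^2$. The two blocks of~\eqref{eq:recursion} are feature maps for the two terms of~\eqref{eq:step}.
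\end{proof}
\noindent The square root is a rank-one perturbation of the identity. Once the $n$ pivot vectors $u(z)$ are stored, computing $u_S(x)$ from $u(x)$ takes $O(n(d_p+nd))$ arithmetic operations. No other radial factor has this closure property, even if the posterior is allowed a new radial factor.

\begin{theorem}[Only the IMQ is closed under conditioning]\label{thm:rigid}
Let $d\ge2$, let $f$ be a radial factor, and let $k^+$ be the posterior of $f(\|x-w\|^2)$ on $\R^d$ after one noiseless observation. Suppose that $k^+(x,w)=p(x,w)\tilde f(\|x-w\|^2)$, where $p$ is PSD of finite rank and $\tilde f$ is completely monotone and continuous on $[0,\infty)$. Then $f=f_\varepsilon$ for some $\varepsilon\in(0,\infty)$.
\end{theorem}
\noindent The proof is in Appendix~\ref{app:construct}. The hypothesis $d\ge2$ is needed. On the line, the radial factor $\sech\sqrt r$ has posterior $\tanh x\,\tanh w\,\sech(x-w)$ after an observation at $0$.

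\subsection{Step 3: Sampling the residual}
Since $k_S$ has the same radial factor as $k$, the radial sampler of \citet{bouhsine2026a} applies to it. For $j=1,\dots,D$ independently, draw $t_j\sim\Exp(\varepsilon)$ (rate $\varepsilon$), $\omega_j\sim\mathcal N(0,2t_jI_d)$, a uniform phase $\beta_j$, and a vector $\xi_j$ of independent uniform signs. Put
\[
\psi_j(x)=\sqrt2\cos(\omega_j^\top x+\beta_j),\qquad
\phi_j(x)=\varepsilon^{-1/2}\psi_j(x)\,\xi_j^\top u_S(x),\qquad
\widehat k_S(x,w)=\frac1D\sum_{j=1}^D\phi_j(x)\phi_j(w).
\]

\begin{corollary}[Residual features]\label{cor:features}
In the setting of Proposition~\ref{prop:closure}, $\widehat k_S$ is unbiased for $k_S$ and
\[
\Var[\widehat k_S(x,w)]\le\frac{9}{2D}\,k_S(x,x)\,k_S(w,w).
\]
Hence $(k-k_S)+\widehat k_S$ is an unbiased PSD estimate of $k$ of rank at most $n+D$. On any finite dataset its Gram matrix $\widehat K$ satisfies $\E\|\widehat K-K\|_F^2\le\frac{9}{2D}(\tr K_S)^2$, where $K$ and $K_S$ are the Gram matrices of $k$ and $k_S$.
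\end{corollary}
\begin{proof}
We have $\E[\psi_j(x)\psi_j(w)]=\E e^{-t_j\|x-w\|^2}=f_\varepsilon(\|x-w\|^2)$ \citep{rahimi2007} and $\E\xi_j\xi_j^\top=I$, which gives unbiasedness. Also $\E\psi_j(x)^4=\frac32$ and $\E(\xi_j^\top y)^4\le3\|y\|^4$, so $\E\phi_j(x)^4\le\frac92k_S(x,x)^2$. Apply Cauchy--Schwarz, and then sum over pairs.
\end{proof}

The usual alternative is pathwise conditioning \citep{wilson2021}, which subtracts from each Fourier feature its kernel interpolant. That estimator is also unbiased, but it has no such variance bound.

\begin{proposition}[Pathwise Fourier features]\label{prop:pathwise}
Let $k(x,w)=1/(1+(x-w)^2)$ on $\R$, and let $S$ consist of the noiseless points $\delta,2\delta,\dots,n\delta$. Let $\phi^{\mathrm{pw}}(x)=\psi(x)-k(x,Z)k(Z,Z)^{-1}\psi(Z)$, where $\psi$ is one Fourier feature as above. Then
\[
\liminf_{\delta\to0}\frac{\E\,\phi^{\mathrm{pw}}(0)^4}{k_S(0,0)^2}\ \ge\ \frac32\Bigl(\frac{81}{64}\Bigr)^n.
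\]
\end{proposition}
\noindent The proof is in Appendix~\ref{app:construct}. For the features $\phi_j$ the same ratio is at most $9/2$.

\section{Correlation Guarantees}
\label{sec:guarantees}

Proofs omitted from this section are in Appendix~\ref{app:proofs}.

\subsection{A bound for every design}

\begin{proposition}[Upper envelope]\label{prop:upper}
If $(\varepsilon+r)f(r)$ is completely monotone, then $\bar\rho_f\le f_\varepsilon$. This holds in particular if $f$ has a mixing density $\mu$ for which $e^{\varepsilon t}\mu(t)$ is nondecreasing on $(0,\infty)$.
\end{proposition}
\begin{proof}
Let $k$ be as in~\eqref{eq:class} and $g=\varepsilon+\|x-w\|^2$. Then $kg$ is the modulation times a completely monotone radial kernel, so it is PSD and Lemma~\ref{lem:pick} applies. For the second claim, extend $W(t)=e^{\varepsilon t}\mu(t)$ by zero to $t<0$. By Tonelli's theorem,
\[
(\varepsilon+r)f(r)=\int_0^\infty(\varepsilon+r)e^{-(\varepsilon+r)t}W(t)\,dt=\int_{[0,\infty)}e^{-rt}e^{-\varepsilon t}\,dW(t),
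\]
and $dW$ is a nonnegative measure.
\end{proof}
\noindent In particular $\rho_{f_\varepsilon}=\bar\rho_{f_\varepsilon}=f_\varepsilon$. For a rapidly decaying $f$, the bound $f_\varepsilon$ is far above the prior. We show next that a loss of this order is unavoidable.

\subsection{The inverse-square law}

The designs we use are independent uniform samples with a fixed noise level. The next statement is the posterior-covariance form of the degree-by-degree learning found by \citet{ghorbani2021}.

\begin{proposition}[Uniform designs remove low degrees]\label{prop:sphere}
Let $J$ be a random nonnegative integer, and let $k(x,w)=\E(x^\top w)^J$ on the unit sphere of $\R^d$. Fix $\sigma^2>0$, an integer $\ell\ge1$, and $c\in[-1,1]$. Let $S$ consist of $n$ independent uniform points with noise $\sigma^2$, where $n/d^{\ell-1}\to\infty$ and $n/d^{\ell}\to0$ as $d\to\infty$. Then for deterministic unit vectors with $x^\top w=c$,
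\[
k_S(x,w)\longrightarrow\E\bigl[c^J;\,J\ge\ell\bigr]\qquad\text{in probability}.
\]
\end{proposition}

Apply this on a sphere of diameter $\sqrt r$. Two of its points with cosine $c$ are at squared distance $r(1-c)/2$, and
\begin{equation}\label{eq:poisson}
f\bigl(r(1-c)/2\bigr)=\E c^J,\qquad J\mid T\sim\mathrm{Poisson}(rT/2).
\end{equation}
View $J$ as the number of arrivals in $[0,T]$ of an independent Poisson process of rate $r/2$, and let $\tau_\ell$ be the $\ell$th arrival. Given $T$ and $\tau_\ell\le T$, the variable $J-\ell$ is Poisson with mean $r(T-\tau_\ell)/2$. So the limiting posterior correlation of two antipodal points is
\begin{equation}\label{eq:life}
\E\bigl[(-1)^J\mid J\ge\ell\bigr]=(-1)^\ell\,\E\bigl[e^{-r(T-\tau_\ell)}\mid T\ge\tau_\ell\bigr].
\end{equation}
Up to sign, this is the prior correlation $\E e^{-rT}$ with $T$ replaced by its residual life. A prior decays quickly when $T$ is rarely small. The residual life can still be small, whenever $\tau_\ell$ falls where $T$ has mass.

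\begin{theorem}[Inverse-square law]\label{thm:law}
Let $f(r)=\E e^{-Tr}$ be any radial factor.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=2em]
\item Fix $s>0$ and define $\varepsilon$ by $f_\varepsilon(s)=f(s)$. Then $\rho_f(r)\ge f_\varepsilon(r)$ for every $r>2s$. Equality holds at one such $r$ if and only if $f=f_\varepsilon$.
\item If $\varepsilon>0$ and $\E e^{\varepsilon T}<\infty$, then $\rho_f(r)\ge f_\varepsilon(r)$ for every $r>0$.
\item If $\Lambda=\liminf_{r\to\infty}r\rho_f(r)$ is finite, then $t\mapsto-\log\Prob(T>t)$ is $\Lambda$-Lipschitz on $[0,\infty)$. That is, $T$ has a density, and its hazard rate $\mu(t)/\Prob(T>t)$ is at most $\Lambda$ almost everywhere.
\item Let $C_f(r)$ be defined like $\rho_f(r)$, with $|k_S(x,w)|$ in place of $|\corr_S(x,w)|$. Then
\[
\liminf_{r\to\infty}r\,C_f(r)\ \ge\ \sup_{0\le t<t'}\frac{\Prob(t<T\le t')}{t'-t}\ >\ 0.
\]
\end{enumerate}
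Parts \textup{(b)} and \textup{(c)} remain true if $\rho_f$ is defined from the kernel $(x^\top w+b)^qf(\|x-w\|^2)$, for any fixed $b\ge0$ and $q\in\mathbb N$.
\end{theorem}
\noindent For example, if the prior correlation falls to $\frac12$ at squared distance $s$, part (a) gives $\rho_f(r)\ge s/(s+r)$ for all $r>2s$. Part (d) shows that the law is not caused by dividing by small posterior variances.

\subsection{Exact envelopes}

The upper and lower bounds meet under either of two shape conditions on the mixing density.

\begin{theorem}[Log-convex and log-concave mixing]\label{thm:exact}
Let $f$ have mixing density $\mu$, and put $\varepsilon_*=\sup\{a\ge0:\E e^{aT}<\infty\}$.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=2em]
\item If $\mu$ is positive and log-convex on $(0,\infty)$, then $\rho_f=\bar\rho_f=f$.
\item If $\mu$ is log-concave, then $\varepsilon_*\in(0,\infty]$ and $\rho_f=\bar\rho_f=f_{\varepsilon_*}$.
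\end{enumerate}
\end{theorem}
\noindent In case (a) the prior cap survives every design. In case (b) the envelope retains a single number from the kernel, the exponential decay rate of its mixing density. The exponential density lies in both classes, and it gives the IMQ.

\begin{corollary}[Mat\'ern kernels]\label{cor:matern}
Let $f(r)=\frac{2^{1-\alpha}}{\Gamma(\alpha)}r^{\alpha/2}K_\alpha(\sqrt r)$ with $\alpha>0$. Then
\[
\bar\rho_f(r)\le\frac{(\alpha+1)^2}{(\alpha+1)^2+r}\quad\text{for all }r>0,
\qquad\text{and}\qquad
\liminf_{r\to\infty}r\rho_f(r)\ge\alpha(\alpha+1).
\]
\end{corollary}

\section{Instances}
\label{sec:instances}

Table~\ref{tab:envelopes} collects the results for standard radial factors. All of its entries are proved; we report no experiments.

\begin{table}[h]
\centering
\caption{Worst posterior correlation at squared distance $r$. Each entry applies to both $\rho_f$ and $\bar\rho_f$.}
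\label{tab:envelopes}
\small
\begin{tabular}{llll}
\toprule
Radial factor $f(r)$ & Law of $T$ & Envelope & Proved in\\
\midrule
$(1+r/\varepsilon)^{-\alpha}$, $0<\alpha\le1$ & gamma, log-convex & $(1+r/\varepsilon)^{-\alpha}$ & Theorem~\ref{thm:exact}(a)\\
$(1+r/\varepsilon)^{-\alpha}$, $\alpha\ge1$ & gamma, log-concave & $(1+r/\varepsilon)^{-1}$ & Theorem~\ref{thm:exact}(b)\\
$\sech\sqrt r$ & sum of exponentials & $(1+4r/\pi^2)^{-1}$ & Section~\ref{sec:sech}\\
Mat\'ern-$\alpha$ & inverse gamma & $\Theta(1/r)$ as $r\to\infty$ & Corollary~\ref{cor:matern}\\
Gaussian $e^{-tr}$ & point mass & $1$ & Theorem~\ref{thm:law}(b)\\
\bottomrule
\end{tabular}
\end{table}

\subsection{The Yat kernel}
By Proposition~\ref{prop:upper} and the modulated form of Theorem~\ref{thm:law}(b), the worst posterior correlation of the Yat kernel is exactly $f_\varepsilon(r)$, for every bias $b\ge0$. Uniform designs give more detail. On the sphere of radius $R$, put $\vartheta=2R^2/(2R^2+\varepsilon)$. The kernel is proportional to $(R^2c+b)^2\sum_j\vartheta^jc^j$, where $c$ is the cosine. For $j\ge2$ the coefficient of $c^j$ is $(b+R^2/\vartheta)^2\vartheta^j$. So Proposition~\ref{prop:sphere} with $\ell\ge2$ gives
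\[
\corr_S(x,w)\longrightarrow c^\ell f_\varepsilon(\|x-w\|^2).
\]
The limit does not depend on $b$, and it equals the limit for the unmodulated IMQ. For $b=R^2$, antipodal points are independent under the prior, yet their limiting posterior correlation is the largest that the radial factor allows.

\subsection{The role of the dimension}
\label{sec:sech}
Write $\sech\sqrt r=\prod_{j\ge1}f_{\varepsilon_j}(r)$ with $\varepsilon_j=(j-\frac12)^2\pi^2$. Removing the first factor leaves a completely monotone function, and $\E e^{aT}=1/\cos\sqrt a$ is finite for $0\le a<\pi^2/4$. Proposition~\ref{prop:upper} and Theorem~\ref{thm:law}(b) therefore give the envelope $f_{\pi^2/4}$. On the line, however, $\cosh(x-w)=\cosh x\cosh w-\sinh x\sinh w$ is a Pick denominator, so there the posterior correlation never exceeds $\sech\sqrt r$. The supremum over dimensions in Definition~\ref{def:envelope} thus cannot be replaced by an arbitrary fixed dimension.

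\section{Discussion}
\label{sec:discussion}

A proximity guarantee that holds for every design and dimension can decay no faster than the inverse square of the distance. Among radial factors of a given length scale, the one in the Yat kernel gives the best such guarantee. It is also the only one whose posteriors remain in the Bernstein--Schur class. For that factor, landmarks and radial draws can be combined: the draws remove the Nystr\"om bias, and the landmarks reduce the variance of the draws.

The results have limits. The lower bounds use about $d^{\ell-1/2}$ observations, with $d\to\infty$ and $\ell$ typically growing with $r$. They show what can be guaranteed, and they do not predict the correlations in a small dataset. The upper bounds concern correlation, so they do not rule out the very small posterior variances studied by \citet{karvonen2026}. The cost of the recursion~\eqref{eq:recursion} is quadratic in the number of landmarks, and we have not analyzed its rounding error.

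We leave three questions open. \emph{(1) A full criterion.} For $\rho_f(r)=O(1/r)$, a bounded hazard rate is necessary and an upper bound on $-(\log\mu)'$ is sufficient. We do not know the exact condition, or the exact Mat\'ern constant. \emph{(2) Modulation.} Is $\rho_f=\bar\rho_f$ for every radial factor? \emph{(3) Design size.} How few observations can create a correlation of order $1/r$ under an exponentially decaying prior?

\section{Conclusion}
\label{sec:conclusion}

For every radial factor, the worst-case posterior correlation is at least inverse-square in the distance. This order is attained by all Mat\'ern kernels and by all rational-quadratic kernels of exponent at least one. The IMQ uniquely minimizes the worst case at a given length scale, and for $d\ge2$ it alone keeps the Bernstein--Schur class closed under conditioning.

\begin{thebibliography}{99}\small
\bibitem[Agler and McCarthy(2000)]{agler2000} J.~Agler and J.~E. McCarthy. Complete Nevanlinna--Pick kernels. \emph{J. Funct. Anal.}, 175, 2000.
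\bibitem[Bouhsine(2026a)]{bouhsine2026a} T.~Bouhsine. Bernstein--Schur kernels: Random features by sketched modulation and radial randomization. arXiv:2606.11255, 2026a.
\bibitem[Bouhsine(2026b)]{bouhsine2026b} T.~Bouhsine. A universal reproducing kernel Hilbert space from polynomial alignment and IMQ distance. arXiv:2605.03262, 2026b.
\bibitem[Cai et~al.(2024)]{cai2024} D.~Cai, E.~Chow, and Y.~Xi. Posterior covariance structures in Gaussian processes. arXiv:2408.07379, 2024.
\bibitem[Clou\^atre et~al.(2020)]{clouatre2020} R.~Clou\^atre, M.~Hartz, and D.~Schillo. A Beurling--Lax--Halmos theorem for spaces with a complete Nevanlinna--Pick factor. \emph{Proc. Amer. Math. Soc.}, 148, 2020.
\bibitem[Dai and Xu(2013)]{dai2013} F.~Dai and Y.~Xu. \emph{Approximation Theory and Harmonic Analysis on Spheres and Balls}. Springer, 2013.
\bibitem[Ghorbani et~al.(2021)]{ghorbani2021} B.~Ghorbani, S.~Mei, T.~Misiakiewicz, and A.~Montanari. Linearized two-layers neural networks in high dimension. \emph{Ann. Statist.}, 49, 2021.
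\bibitem[Kailath and Sayed(1995)]{kailath1995} T.~Kailath and A.~H. Sayed. Displacement structure: Theory and applications. \emph{SIAM Review}, 37, 1995.
\bibitem[Kaluza(1928)]{kaluza1928} T.~Kaluza. \"Uber die Koeffizienten reziproker Potenzreihen. \emph{Math. Z.}, 28, 1928.
\bibitem[Karvonen and Oates(2026)]{karvonen2026} T.~Karvonen and C.~J. Oates. Why not to use the Gaussian kernel. arXiv:2608.26974, 2026.
\bibitem[McCullough(1992)]{mccullough1992} S.~McCullough. Carath\'eodory interpolation kernels. \emph{Integral Equations Operator Theory}, 15, 1992.
\bibitem[McCullough and Trent(2000)]{mccullough2000} S.~McCullough and T.~T. Trent. Invariant subspaces and Nevanlinna--Pick kernels. \emph{J. Funct. Anal.}, 178, 2000.
\bibitem[Quiggin(1993)]{quiggin1993} P.~Quiggin. For which reproducing kernel Hilbert spaces is Pick's theorem true? \emph{Integral Equations Operator Theory}, 16, 1993.
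\bibitem[Rahimi and Recht(2007)]{rahimi2007} A.~Rahimi and B.~Recht. Random features for large-scale kernel machines. In \emph{NIPS}, 2007.
\bibitem[Sch\"afer et~al.(2021)]{schaefer2021} F.~Sch\"afer, T.~J. Sullivan, and H.~Owhadi. Compression, inversion, and approximate PCA of dense kernel matrices at near-linear computational complexity. \emph{Multiscale Model. Simul.}, 19, 2021.
\bibitem[Schoenberg(1938)]{schoenberg1938} I.~J. Schoenberg. Metric spaces and completely monotone functions. \emph{Ann. of Math.}, 39, 1938.
\bibitem[Shimorin(2005)]{shimorin2005} S.~Shimorin. Commutant lifting and factorization of reproducing kernels. \emph{J. Funct. Anal.}, 224, 2005.
\bibitem[Stein(2011)]{stein2011} M.~L. Stein. When does the screening effect hold? \emph{Ann. Statist.}, 39, 2011.
\bibitem[Williams and Seeger(2000)]{williams2000} C.~K.~I. Williams and M.~Seeger. Using the Nystr\"om method to speed up kernel machines. In \emph{NIPS}, 2000.
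\bibitem[Wilson et~al.(2021)]{wilson2021} J.~T. Wilson, V.~Borovitskiy, A.~Terenin, P.~Mostowsky, and M.~P. Deisenroth. Pathwise conditioning of Gaussian processes. \emph{J. Mach. Learn. Res.}, 22, 2021.
\end{thebibliography}

\appendix

\section{Proofs of the Correlation Guarantees}
\label{app:proofs}

We use standard facts about spherical harmonics \citep{dai2013}. For $d\ge3$, let $Q_j$ be the degree-$j$ Gegenbauer polynomial of the unit sphere in $\R^d$, normalized by $Q_j(1)=1$. It satisfies $|Q_j|\le1$ on $[-1,1]$. Let $H_j$ be the dimension of the space of degree-$j$ harmonics. It is nondecreasing in $j$, and $H_j\sim d^j/j!$ as $d\to\infty$. For $z$ uniform on the sphere,
\begin{align}
\E_z\bigl[Q_i(x^\top z)Q_j(w^\top z)\bigr]&=\delta_{ij}\,Q_j(x^\top w)/H_j,\label{eq:orth}\\
c\,Q_j(c)&=\frac{j+d-2}{2j+d-2}\,Q_{j+1}(c)+\frac{j}{2j+d-2}\,Q_{j-1}(c).\label{eq:rec}
\end{align}

\begin{proof}[Proof of Proposition~\ref{prop:sphere}]
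\emph{Expansion.} By~\eqref{eq:rec}, $c^i=\sum_{j\le i}\lambda_{ij}Q_j(c)$ with $\lambda_{ij}\ge0$ and $\sum_j\lambda_{ij}=1$. Moreover $\lambda_{ii}\to1$ as $d\to\infty$ for each fixed $i$, and so $Q_i(c)\to c^i$. Thus
\[
k(x,w)=\sum_jb_jQ_j(x^\top w),\qquad b_j=\sum_i\Prob(J=i)\lambda_{ij}\ge0,\qquad\sum_jb_j=1,
\]
and $b_j\to\Prob(J=j)$ by dominated convergence. Split $k=k^<+k^\ge$ according to whether $j<\ell$ or $j\ge\ell$. Since $k^<$ has only $\ell$ terms, $k^\ge(x,w)\to\E[c^J;J\ge\ell]$. It remains to compare $k_S$ with $k^\ge$.

\emph{Decomposition.} Let $G$ be a centered Gaussian process with covariance $k$, and let $y_i=G(z_i)+\sigma\zeta_i$ with independent standard normal $\zeta_i$. Norms and inner products below are taken in $L^2$ over $(G,\zeta)$ with the design fixed, and $\E_S$ averages over the design. Put
\[
L(x,z)=\sum_{j<\ell}H_jQ_j(x^\top z),\qquad G^<(x)=\E_z[L(x,z)G(z)],\qquad G^\ge=G-G^<.
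\]
By~\eqref{eq:orth}, $\langle G^\ge(x),G(w)\rangle=\langle G^\ge(x),G^\ge(w)\rangle=k^\ge(x,w)$. Let $\Pi$ be the orthogonal projection onto the span of $y_1,\dots,y_n$. Then $k_S(x,w)=\langle(I-\Pi)G(x),(I-\Pi)G(w)\rangle$, and
\begin{equation}\label{eq:split}
(I-\Pi)G(x)-G^\ge(x)=(I-\Pi)G^<(x)-\Pi G^\ge(x).
\end{equation}

\emph{Low degrees are learned.} The elements $L(x,z_i)G(z_i)$ of $L^2$ are independent over the design and have mean $G^<(x)$. The noise terms are orthogonal to them and to each other. Hence
\[
\E_S\|(I-\Pi)G^<(x)\|^2\le\E_S\Bigl\|G^<(x)-\frac1n\sum_iL(x,z_i)y_i\Bigr\|^2
\le\frac{1+\sigma^2}{n}\,\E_zL(x,z)^2=\frac{1+\sigma^2}{n}\sum_{j<\ell}H_j\to0.
\]

\emph{High degrees are not.} The covariance matrix of $(y_i)$ is at least $\sigma^2I$, and $\langle G^\ge(x),y_i\rangle=k^\ge(x,z_i)$. Hence
\[
\E_S\|\Pi G^\ge(x)\|^2\le\frac{n}{\sigma^2}\,\E_zk^\ge(x,z)^2
=\frac n{\sigma^2}\sum_{j\ge\ell}\frac{b_j^2}{H_j}\le\frac{n}{\sigma^2H_\ell}\to0.
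\]
So the norm of~\eqref{eq:split} tends to zero in probability, and likewise at $w$. Since $G^\ge(x)$ and $G^\ge(w)$ have norm at most $1$, it follows that $k_S(x,w)-k^\ge(x,w)\to0$ in probability.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:law}]
Fix $r>0$, write $\rho=\rho_f(r)$, and let $J$ be as in~\eqref{eq:poisson}. For $\ell\ge0$ put
\[
A_\ell=\E\bigl[(-1)^{J-\ell};\,J\ge\ell\bigr],\qquad B_\ell=\Prob(J\ge\ell)>0.
\]
Take two antipodal points on the sphere of diameter $\sqrt r$ centered at the origin. By Proposition~\ref{prop:sphere} with $c=\pm1$, there are designs along which their posterior variances tend to $B_\ell$ and their posterior covariance tends to $(-1)^\ell A_\ell$. For $\ell=0$, use the empty design. Therefore
\begin{equation}\label{eq:AB}
|A_\ell|\le\rho B_\ell\qquad\text{and}\qquad|A_\ell|\le C_f(r)\qquad\text{for all }\ell\ge0.
\end{equation}
Consecutive alternating sums cancel except for one term:
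\begin{equation}\label{eq:telescope}
A_\ell+A_{\ell+1}=\Prob(J=\ell)=B_\ell-B_{\ell+1}.
\end{equation}
So $B_\ell-B_{\ell+1}\le\rho(B_\ell+B_{\ell+1})$. With $\theta=(1-\rho)/(1+\rho)$ and $B_0=1$, this gives
\begin{equation}\label{eq:geom}
B_{\ell+1}\ge\theta B_\ell\qquad\text{and}\qquad B_\ell\ge\theta^\ell\qquad\text{for all }\ell\ge0.
\end{equation}

\emph{(a)} If $\rho=1$, the claimed inequality is strict. Otherwise $0<f(r)\le\rho<1$, so $\rho=f_\eta(r)$ for some $\eta\in(0,\infty)$, and then $\theta=r/(r+2\eta)$. Put $c=1-2s/r\in(0,1)$. By~\eqref{eq:poisson} and~\eqref{eq:geom},
\begin{equation}\label{eq:compare}
1-f(s)=1-\E c^J=(1-c)\sum_{\ell\ge1}c^{\ell-1}B_\ell\ \ge\ \frac{(1-c)\theta}{1-c\theta}=\frac{s}{\eta+s}=1-f_\eta(s).
\end{equation}
Since $f(s)=f_\varepsilon(s)$, this gives $\eta\ge\varepsilon$, that is, $\rho\ge f_\varepsilon(r)$.

If $\eta=\varepsilon$, then~\eqref{eq:compare} is an equality, which forces $B_\ell=\theta^\ell$ for every $\ell$. The same computation is then an equality for every $c\in(0,1)$. So $f=f_\varepsilon$ on $(0,r/2)$, and everywhere by analyticity. Conversely, $\rho_{f_\varepsilon}=f_\varepsilon$ by Proposition~\ref{prop:upper}.

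\emph{(b)} Put $c=1+2\varepsilon/r$. Then $\E c^J=\E e^{\varepsilon T}<\infty$. Markov's inequality gives $\theta^\ell\le B_\ell\le c^{-\ell}\,\E c^J$ for all $\ell$. Hence $\theta\le1/c$, which rearranges to $\rho\ge f_\varepsilon(r)$.

\emph{(c)} Let $0<t<t'$ be points where $T$ has no atom, and put $\ell=\lceil rt/2\rceil$ and $\ell'=\lceil rt'/2\rceil$. As $r\to\infty$ we have $2J/r\to T$ in probability, so $B_\ell\to\Prob(T>t)$ and $B_{\ell'}\to\Prob(T>t')$. Along a sequence on which $r\rho_f(r)\to\Lambda$, we have $\frac r2\log\theta\to-\Lambda$. Passing to the limit in $B_{\ell'}\ge\theta^{\ell'-\ell}B_\ell$ gives
\[
\Prob(T>t')\ge e^{-\Lambda(t'-t)}\,\Prob(T>t).
\]
By right-continuity this holds for all $0\le t<t'$. Since $\Prob(T>0)=1$, the claim follows.

\emph{(d)} With the same $\ell$ and $\ell'$, summing~\eqref{eq:telescope} and using~\eqref{eq:AB} gives $B_\ell-B_{\ell'}\le2(\ell'-\ell)C_f(r)$. Let $r\to\infty$, and again use right-continuity to allow atoms.

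\emph{Polynomial modulations.} On the same sphere, $(x^\top w+b)^q$ is a positive multiple of $\E c^{J'}$, where $J'$ is binomial with $q$ trials and success probability $r/(r+4b)$. The modulated kernel is therefore a positive multiple of $\E c^{J+J'}$, with $J'$ independent of $J$. The multiple can be absorbed in the noise level, so~\eqref{eq:geom} holds for $J+J'$. Because $0\le J'\le q$, we still have $\E c^{J+J'}<\infty$ in (b) and $2(J+J')/r\to T$ in (c).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
\emph{(a)} The theorem of \citet{kaluza1928} states the following. If $a_j>0$ for $j\ge0$ and $a_j^2\le a_{j-1}a_{j+1}$ for $j\ge1$, then the power series $A(y)=\sum_ja_jy^j$ satisfies $1/A=1/a_0-C$, where $C$ has nonnegative coefficients.

For $\delta>0$ take $a_j=\int_0^\delta\mu(j\delta+t)\,dt$. Log-convexity of $\mu$ and Cauchy--Schwarz give Kaluza's hypothesis. Since $A(1)=1$ and $1+AC=A/a_0$, the series $C$ converges on $[0,1]$. The kernel
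\[
1/A\bigl(e^{-\delta\|x-w\|^2}\bigr)=1/a_0-C\bigl(e^{-\delta\|x-w\|^2}\bigr)
\]
is a constant minus a PSD kernel, so its Gram matrices have at most one positive eigenvalue. As $\delta\to0$ it converges pointwise to $g=1/f(\|x-w\|^2)$. Hence $g$ is a Pick denominator. For $k$ as in~\eqref{eq:class}, the product $kg$ is the modulation and is PSD. Lemma~\ref{lem:pick} gives $\bar\rho_f\le f$, and $\rho_f\ge f$ always holds.

\emph{(b)} If $\mu$ has bounded support, then $\varepsilon_*=\infty$. Otherwise its support is a half-line, on which $-\log\mu$ is convex. The slope of $-\log\mu$ increases to a limit, which is positive because $\mu$ is integrable, and this limit is $\varepsilon_*$. In either case, Theorem~\ref{thm:law}(b) with $\varepsilon\uparrow\varepsilon_*$ gives $\rho_f\ge f_{\varepsilon_*}$. If $\varepsilon_*=\infty$, we are done. If $\varepsilon_*<\infty$, the slope never exceeds $\varepsilon_*$, so $e^{\varepsilon_*t}\mu(t)$ is nondecreasing and Proposition~\ref{prop:upper} gives $\bar\rho_f\le f_{\varepsilon_*}$.
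\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:matern}]
The integral representation of $K_\alpha$ gives $f(r)=\Gamma(\alpha)^{-1}\int_0^\infty v^{\alpha-1}e^{-v}e^{-r/(4v)}\,dv$. So $T=1/(4V)$, where $V$ is gamma with shape $\alpha$ and rate $1$, and $\mu(t)\propto t^{-\alpha-1}e^{-1/(4t)}$. Then
\[
-(\log\mu)'(t)=\frac{\alpha+1}{t}-\frac1{4t^2}\le(\alpha+1)^2,
\]
and Proposition~\ref{prop:upper} gives the upper bound.

For the lower bound take $t=1/(4v)$ with $v=(\alpha+1)/2$. Then $\Gamma(\alpha)\mu(t)=4v^{\alpha+1}e^{-v}$, while
\[
\Gamma(\alpha)\,\Prob(T>t)=\int_0^vy^{\alpha-1}e^{-y}\,dy
=v^\alpha e^{-v}\sum_{j\ge0}\frac{v^j}{\alpha(\alpha+1)\cdots(\alpha+j)}\le\frac2\alpha\,v^\alpha e^{-v}.
\]
The hazard rate is continuous, and at this $t$ it is at least $2\alpha v=\alpha(\alpha+1)$. Apply Theorem~\ref{thm:law}(c).
\end{proof}

\section{Proofs for the Posterior Feature}
\label{app:construct}

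\begin{lemma}[Radial kernels of finite rank]\label{lem:finite}
Let $d\ge2$ and let $F$ be continuous on $[0,\infty)$. If the Gram matrices of $F(\|x-w\|^2)$ on $\R^d$ have bounded rank, then $F$ is a polynomial.
\end{lemma}
\begin{proof}
The translates of $x\mapsto F(\|x\|^2)$ span a finite-dimensional complex space $V$ of continuous functions, invariant under translations and rotations. Translations form a continuous representation of $\R^d$ on $V$. So translation by $y$ acts as $\exp(\sum_jy_jM_j)$, for commuting operators $M_1,\dots,M_d$. Their joint spectrum is a finite subset of $\mathbb C^d$, and rotation invariance of $V$ makes it invariant under $SO(d)$. This group is connected, so it fixes each point of the spectrum. For $d\ge2$ its only fixed point is $0$. Hence the $M_j$ are nilpotent, and every element of $V$ is a polynomial. On a line through the origin, $F(t^2)$ is then an even polynomial in $t$, so $F$ is a polynomial.
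\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rigid}]
Translate so that the observation is at $0$, and put $a(x)=f(\|x\|^2)>0$. The hypothesis reads
\begin{equation}\label{eq:hyp}
f(\|x-w\|^2)-a(x)a(w)=p(x,w)\,\tilde f(\|x-w\|^2).
\end{equation}
The left side is not identically zero. So $\tilde f$ is not identically zero, and is therefore positive everywhere.

\emph{The radial factor cannot change.} Replace $(x,w)$ by $(x+y,w+y)$ and let $\|y\|\to\infty$. Since $a$ vanishes at infinity, $p(x+y,w+y)$ converges to $(f/\tilde f)(\|x-w\|^2)$. This limit is PSD and has bounded rank. By Lemma~\ref{lem:finite}, $f/\tilde f$ is a polynomial. A stationary PSD kernel is bounded, so the polynomial is a positive constant. After rescaling $p$ we may assume $\tilde f=f$.

\emph{The reciprocal is a polynomial.} Put $g=1/f$. Equation~\eqref{eq:hyp} becomes
\[
g(\|x-w\|^2)=\frac{1-p(x,w)}{a(x)a(w)}.
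\]
This kernel has finite rank, and its Gram matrices have at most one positive eigenvalue. By Lemma~\ref{lem:finite}, $g$ is a polynomial. Its degree $m$ is at least $1$, because $f$ is not constant.

\emph{The degree is one.} Restrict to a line and write $g((s-t)^2)=\sum_{i,j=0}^{2m}M_{ij}s^it^j$. The symmetric matrix $M$ has $M_{ij}=0$ for $i+j>2m$ and $M_{ij}\ne0$ for $i+j=2m$, so it is nonsingular. Its quadratic form vanishes on the $m$-dimensional span of the coordinates $i>m$. That span meets the negative spectral subspace only in $0$, so $M$ has at least $m$ positive eigenvalues. The Gram matrix at $2m+1$ distinct points of the line is congruent to $M$ through a Vandermonde matrix. Hence $m=1$. Since $g(0)=1$ and $g$ is increasing, $g(r)=1+r/\varepsilon$ for some $\varepsilon>0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:pathwise}]
The frequency $\omega$ has density $\frac12e^{-|\omega|}$, and norms below are taken with respect to this law. Let $(\lambda_j)=k(0,Z)k(Z,Z)^{-1}$ and $\chi(\omega)=1-\sum_{j=1}^n\lambda_je^{ij\delta\omega}$. Then $\phi^{\mathrm{pw}}(0)=\sqrt2\,\mathrm{Re}(e^{i\beta}\chi(\omega))$, so
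\[
\E\,\phi^{\mathrm{pw}}(0)^4=\tfrac32\|\chi\|_4^4,\qquad k_S(0,0)=\|\chi\|_2^2.
\]
The normal equations say that $\chi$ is orthogonal to $e^{ij\delta\omega}$ for $j=1,\dots,n$. The function $\tilde\chi(\omega)=(1-e^{i\delta\omega})^n$ differs from $\chi$ by a combination of these exponentials. So $\|\chi\|_2^2=\langle\chi,\tilde\chi\rangle\le\|\chi\|_4\|\tilde\chi\|_{4/3}$, that is,
\begin{equation}\label{eq:holder}
\frac{\|\chi\|_4}{\|\chi\|_2}\ge\frac{\|\chi\|_2}{\|\tilde\chi\|_{4/3}}.
\end{equation}

\emph{Numerator.} By~\eqref{eq:update} and~\eqref{eq:cap}, the observation at $j\delta$ multiplies the variance at $0$ by at least $1-(1+j^2\delta^2)^{-2}$. Hence $\|\chi\|_2^2\ge(1-o(1))\,2^n(n!)^2\delta^{2n}$ as $\delta\to0$.

\emph{Denominator.} Put $a=4/3$. Since $|\tilde\chi|\le|\delta\omega|^n$, we have $\|\tilde\chi\|_a\le\delta^n\Gamma(an+1)^{1/a}$. For $n\ge1$, the bounds $y^ne^{-y}\le(n/e)^n\le n!/e$ and $ae^{1-a}\le1$ give
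\[
\Gamma(an+1)=a^{an+1}\int_0^\infty(y^ne^{-y})^a\,dy\le a^{an+1}\,n!\,(n!/e)^{a-1}\le a^{an}(n!)^a.
\]
So $\|\tilde\chi\|_{4/3}\le(4\delta/3)^nn!$. The right side of~\eqref{eq:holder} is therefore at least $(1-o(1))(3\sqrt2/4)^n$, and $(3\sqrt2/4)^4=81/64$.
\end{proof}

\end{document}
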